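# Precise right large deviations for the top eigenvalue of the sum or product of randomly rotated matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $B$ be bounded deterministic self-adjoint $N\times N$ matrices, neither of whose spectra concentrates on two points, and let $U$ be Haar orthogonal or unitary. We determine the probability that the top eigenvalue of $A+UBU^*$ exceeds $x$, up to a factor $1+o(1)$. The level $x$ lies between the edge of the free convolution of the two empirical spectra and the largest attainable value, at a fixed distance from both. Earlier results give this probability up to a factor $e^{o(N)}$. Outliers are allowed, and no regularity is assumed at the edges. One formula covers the three regimes of Mergny and Potters and the transitions between them. We obtain the same precision for the product of two positive matrices, one of which is bounded below.

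## 1 Introduction

The top eigenvalue of a random matrix decides whether a linearized system is stable and whether a principal component is significant. In such problems one needs the probability of an unusually large value. A *large deviation principle* gives the logarithm of this probability up to $o(N)$, so it leaves a factor $e^{o(N)}$ undetermined. For sums of independent variables this factor was found by Bahadur and Rao [1]. For *one* matrix from an invariant ensemble it can be extracted from the explicit law of the eigenvalues, see Refs. [2, 3, 4].

For the sum or product of *two* matrices there is in general no such tractable law, and the results we know of stop at the exponential order:

1. Guionnet and Maïda [5] proved a large deviation principle for $A+UBU^*$ by tilting with spherical integrals, under a condition that holds when $A$ and $B$ have no outliers.
2. Deformed Wigner matrices and generalized Wishart matrices are treated in Refs. [6, 7, 8], and a deformed GOE with an outlier in Ref. [9].
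3. Mergny and Potters [10] derived the rate function for sums, products and rectangular sums of matrices that are either fixed or drawn from invariant ensembles with a wall. They found up to three regimes.
4. Large deviation principles have since been proved for polynomials in Haar unitaries [11] and in Gaussian matrices [12].

In this paper we compute the probability itself. Let $\beta=1$ in the real case and $\beta=2$ in the complex case. Suppose that $A,B$ are bounded and deterministic, that neither spectrum concentrates on two points, and that $x$ stays away from both ends of its range. We prove (Theorem 1) that
$$
\mathbb P[\lambda_1(A+UBU^*)>x]=(1+o(1))\,K_N(x)\,N^{-\beta/2}e^{-\beta N\Psi(x)/2},
$$
with $\Psi$ and $K_N$ explicit in the eigenvalues of $A$ and $B$. Inside the three regimes of Ref. [10], and under a mild spacing condition at the edge, $K_N$ is elementary (Corollary 2). For sums of matrices with random spectra, under standard large deviation hypotheses, the tail is the average of our formula (Corollary 3). Theorem 4 treats products with one factor bounded below. We do not treat rectangular sums.

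We use the tilting method of Ref. [5], in the two-branch language of Ref. [10], only to locate the top eigenvector. The probability then comes from a Kac–Rice formula, a classical device in random matrix theory [13, 14]. The determinant in that formula is evaluated through the resolvent factorization of Haagerup and Lehner [15, 16] and an identity of Fyodorov and Khoruzhenko [17].

Sec. 2 fixes the notation. Sec. 3 contains the tilting bounds and the Kac–Rice formula. Sec. 4 treats the sum and Sec. 5 the product. Two Haar averages are computed in App. A, and a local limit theorem is proved in App. B.

## 2 Reminder on the free convolution and its two branches

### 2.1 Notation

For $\beta=1$ the matrices are real symmetric and $U$ is Haar on $\mathsf O(N)$. For $\beta=2$ they are Hermitian and $U$ is Haar on $\mathsf U(N)$. We set
$$\gamma=\beta/2,\qquad n=\gamma N,\qquad H=A+UBU^*.$$
The eigenvalues of $A,B,H$, in decreasing order, are $a_i,b_i,\lambda_i$. We write $\operatorname{tr}$ for the normalized trace and $\mu_A$ for the empirical spectral measure. Every definition made for $A$ is also made for $B$.

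For $z>a_1$ let $g_A(z)=\operatorname{tr}(z-A)^{-1}$ and $\ell_A(z)=\operatorname{tr}\log(z-A)$. For $u>0$ let $k_A(u)>a_1$ be the unique solution of $g_A(z)=1/u$, and put
$$k(u)=k_A(u)+k_B(u)-u,\qquad c_+=\inf_{u>0}k(u).$$
All these quantities are computed at size $N$. No limit is taken.

**Definition.** Fix $M,\varepsilon>0$. The triple $(A,B,x)$ is *admissible* if:

- (H1) $\|A\|,\|B\|\le M$;
- (H2) $\operatorname{tr}P(A)^2\ge\varepsilon$ and $\operatorname{tr}P(B)^2\ge\varepsilon$ for every real polynomial $P$ of degree at most two whose coefficient vector has norm one;
- (H3) $c_++\varepsilon\le x\le a_1+b_1-\varepsilon$.

Given (H1), condition (H2) holds for some $\varepsilon$ and large $N$ if $\mu_A,\mu_B$ converge to measures with at least three points in their supports.

Constants $c,C>0$ depend only on $M,\varepsilon$. Estimates are for large $N$, and error terms are uniform in $(A,B,x)$. To prove such an estimate we may pass to subsequences.

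### 2.2 The two branches

We have $1/g_A(z)=z-\operatorname{tr}A-\sum_jc_j/(z-z_j)$ with $c_j\ge0$ and $z_j<a_1$. This function is concave on $(a_1,\infty)$, with slope at least one. Hence $k_A$ is convex and $0<k_A'\le1$. It follows that $k$ is convex, $|k'|\le1$ and $k(0^+)=a_1+b_1$. Under (H1) we also have $k(u)\ge u-2M$.

For $x>c_+$ let $u$ be the largest solution of $k(u)=x$. If also $x<a_1+b_1$, there is exactly one other solution $\bar u<u$. Set
$$\eta=1/u,\qquad\theta=1/\bar u,\qquad\omega_A=k_A(u),\qquad\bar\omega_A=k_A(\bar u),\qquad\Delta_A=\omega_A-\bar\omega_A .$$
Then $\omega_A+\omega_B=x+u$ and $\bar\omega_A+\bar\omega_B=x+\bar u$. The number $\theta$ is the finite-$N$ version of the optimal inverse temperature of Ref. [10]. Define
$$\Psi(x)=\int_{c_+}^x(\theta(y)-\eta(y))\,dy,\qquad L=\ell_A(\omega_A)+\ell_B(\omega_B)-\log u,$$
$$T_A=u(\omega_A-A)^{-1}-1,\qquad\tau_A=\operatorname{tr}T_A^2,\qquad\tau=\tau_A\tau_B .$$
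Define $\bar L,\bar T_A,\bar\tau_A,\bar\tau$ in the same way from $\bar u$. Both $T_A$ and $\bar T_A$ have trace zero. The resolvent identity gives
$$\kappa_A:=\operatorname{tr}T_A\bar T_A=\Delta_B/\Delta_A,\qquad\kappa_A\kappa_B=1 .$$

**Lemma 1.** *Assume (H1) and $c_++\varepsilon\le x\le3M$.*

*(a) We have $\varepsilon\le u\le C$, $k'(u)\ge c$, $\omega_A\ge a_1+\varepsilon$ and $\tau\le1-c$.*

*(b) The measure $\mu_A\boxplus\mu_B$ is supported in $(-\infty,c_+]$. At $x$, its Stieltjes transform is $\eta$ and its logarithmic potential is $L$.*

*(c) Under (H3), $\bar u\ge\varepsilon$, $\Delta_A\ge\varepsilon$, $\theta-\eta\ge c$, and*
$$\Psi=\bar L-L=\int_\eta^\theta\big(x-k(1/t)\big)\,dt .$$

*(d) Replacing $A,B$ by compressions of codimension $j\in\{1,2\}$ increases $c_+$ by at most $C/N$.*

*Proof.* Let $u_0\ge0$ minimize $k$. Then $u\ge u_0+\varepsilon$, $u\le5M$, and $k'(u)\ge\varepsilon/u$ by convexity. Since $k_B(u)-u$ is nonincreasing, $k_A(u)-k_A(u_0)\ge x-c_+\ge\varepsilon$. From $k_A'(u)=1/(1+\tau_A)$ we get
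$$k'(u)=\frac{1-\tau}{(1+\tau_A)(1+\tau_B)}.$$
This proves (a). The bounds in (c) follow from $\bar u<u_0$ and $k(\bar u)\ge a_1+b_1-\bar u$.

By additivity of the R-transform, $\eta(x)$ is the Stieltjes transform of $\mu_A\boxplus\mu_B$ for large $x$. It is analytic on $(c_+,\infty)$. The top of the support of a positive measure is a singular point of its Stieltjes transform, so the support lies to the left of $c_+$.

The function $\ell_A(k_A(u))+\ell_B(k_B(u))-\log u$ has derivative $k'(u)/u$. Thus $L'=\eta$ and $\bar L'=\theta$, and integration gives the formulas in (c). Finally $L-\log x\to0$ as $x\to\infty$, which completes (b).

For (d), interlacing gives $g_{A'}\le g_A/(1-j/N)$ for a compression $A'$. Hence $k_{A'}((1-j/N)u)\le k_A(u)$. Apply this to both matrices and let $u\to u_0$. ∎

### 2.3 Two standard facts

(F1) Let $F$ be $\Lambda$-Lipschitz for the Hilbert–Schmidt norm, on $\mathsf U(N)$ or on either component of $\mathsf O(N)$. Then $\mathbb P[|F-\mathbb EF|>\delta]\le2e^{-cN\delta^2/\Lambda^2}$, see Ref. [18]. If $F$ converges in probability to a constant on $\mathsf O(N)$ and $\Lambda=o(\sqrt N)$, the means on both components converge to that constant.

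(F2) Under (H1), the probability that $\mu_H$ is farther than $\delta$ from $\mu_A\boxplus\mu_B$ in the bounded Lipschitz distance is at most $e^{-c_\delta N^2}$. This follows from asymptotic freeness [19, 20], compactness and (F1).

## 3 The tilting method and the Kac–Rice formula

### 3.1 Spectral weights

The *weights* of a unit vector $e$ for $A$ are its squared overlaps $p_i$ with the eigenvectors of $A$. If $e$ is uniform, they have the Dirichlet law $p_i=\xi_i/\sum_j\xi_j$, where the $\xi_i$ are independent with density $\xi^{\gamma-1}e^{-\xi}/\Gamma(\gamma)$.

Given numbers $Q_i>0$, put $q=\sum p_iQ_i$ and $\tilde p_i=p_iQ_i/q$, so that $1/q=\sum\tilde p_i/Q_i$. Rescaling the $\xi_i$ and integrating out their sum gives
$$\mathbb E F(p)=\prod_iQ_i^{-\gamma}\;\tilde{\mathbb E}\big[q^nF(p)\big],\tag{1}$$
where under $\tilde{\mathbb E}$ it is $\tilde p$ that has the Dirichlet law.

### 3.2 Exponential bounds

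The first bound below is the upper bound of Ref. [5], written at finite $N$.

**Lemma 2.** *Assume (H1) and $c_++\varepsilon\le x\le3M$. For $\eta\le t\le C$, $z>a_1$ and $z'>b_1$, put*
$$E=t(z+z'-x)-1-\log t-\ell_A(z)-\ell_B(z')+L .$$
*Then*
$$\mathbb P[\lambda_1\ge x]\le e^{nE+o(N)},\qquad\mathbb P[\lambda_1\ge x]\le e^{-cN},\qquad\mathbb P[\lambda_1\ge x,\ \lambda_2\ge x-\varepsilon/2]\le e^{nE-cN}.$$
*Under (H3), the choice $(t,z,z')=(\theta,\bar\omega_A,\bar\omega_B)$ gives $E=-\Psi$.*

*Proof.* Let $Z_H=\mathbb E_e\exp(nt\,e^*He)$, with $e$ uniform. Then $\mathbb EZ_H=Z_AZ_B$. For $\alpha<z$ we have $t\alpha\le tz-1-\log t-\log(z-\alpha)$. Eq. (1) with $Q_i=z-a_i$ therefore gives
$$Z_A\le\exp n\big(tz-1-\log t-\ell_A(z)\big).$$

Suppose that $\lambda_1\ge x$ and that $\mu_H$ is within $o(1)$ of $\mu_A\boxplus\mu_B$. By (F2), the second condition fails only with superexponentially small probability. Apply Eq. (1) to $H$, with $Q_1=1/N$ and $Q_i=\max(x-\lambda_i,\varepsilon)$ for $i\ge2$. Then $e^*He\ge x-q$, and $\prod Q_i=e^{NL+o(N)}$ by Lemma 1(b).

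Under $\tilde{\mathbb E}$ we have $1/q=N\tilde p_1+\eta+o(1)$ in probability, and $N\tilde p_1$ converges in law to $\xi_1/\gamma$. So for each $\delta>0$ the event $|1/q-t|\le\delta$ has probability bounded below. Hence
$$Z_H\ge\exp\big(n(tx-1-\log t-L)-o(N)\big),$$
and Markov's inequality gives the first bound.

For the second, let $x'=x-\varepsilon/2$ and take $(t,z,z')=(\eta,\omega_A,\omega_B)$ evaluated at $x'$. Then $E=-\int_{x'}^x(\eta(x')-\eta(y))\,dy\le-c$, because $-\eta'\ge\eta^2$.

For the third, condition on the weights of $e$ for $A$ and for $UBU^*$. This fixes $e^*He$. The compression $H'$ of $H$ to $e^\perp$ is then a Haar-rotated sum of compressions of $A$ and $B$, and $\lambda_2\le\lambda_1(H')$. The second bound and Lemma 1(d) give
$$\mathbb E\big[Z_H\mathbf 1_{\lambda_2\ge x-\varepsilon/2}\big]\le e^{-cN}Z_AZ_B,$$
and we conclude as before. ∎

### 3.3 The top eigenvector

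From now on $(A,B,x)$ is admissible. Put
$$Q_A(a)=(\omega_A-a)(\bar\omega_A-a),\qquad\pi_A=\frac{\Delta_A}{\Delta_A+\Delta_B},\qquad q_A^*=\frac{\Delta_A}{\theta-\eta}=u\bar u\pi_A .$$
By partial fractions, $\nu_A=q_A^*\mu_A/Q_A$ is a probability measure. Its mean $\alpha_*$ and variance $s_*$ satisfy
$$\omega_A-\alpha_*=u\pi_A,\qquad\bar\omega_A-\alpha_*=\bar u\pi_A,\qquad s_*=u\bar u\pi_A\pi_B .\tag{2}$$
In particular $\nu_B$ has mean $x-\alpha_*$ and the same variance $s_*\ge c$.

**Lemma 3.** *Fix a real polynomial $P$ and $\delta>0$. The probability that $\lambda_1\ge x$ and that some unit top eigenvector $v$ satisfies $|v^*P(A)v-\int P\,d\nu_A|\ge\delta$ is at most $e^{-n\Psi-c'N}$. Here $c'>0$ depends only on $M,\varepsilon,P,\delta$.*

*Proof.* Let $m=\int P\,d\nu_A$. Replacing $P$ by $-P$ if necessary, it suffices to treat $v^*P(A)v\ge m+\delta$. For small $\zeta>0$ put $A_\zeta=A+\zeta P(A)$ and $x_\zeta=x+\zeta(m+\delta)$. Testing against $v$ shows that $\lambda_1(A_\zeta+UBU^*)\ge x_\zeta$.

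Apply Lemma 2 to $(A_\zeta,B,x_\zeta)$, with $t=\theta$, $z=\bar\omega_A+\zeta P(\bar\omega_A)$ and $z'=\bar\omega_B$. This is allowed because $c_+$ moves by $O(\zeta)$ and
$$z-a-\zeta P(a)=(\bar\omega_A-a)\Big(1+\zeta\,\frac{P(\bar\omega_A)-P(a)}{\bar\omega_A-a}\Big),$$
where the divided difference is bounded. The same identity shows that $\theta z-\ell_{A_\zeta}(z)$ changes by $\zeta\operatorname{tr}[P(A)(\bar\omega_A-A)^{-1}]+O(\zeta^2)$.

By Lemma 1(a) and the implicit function theorem, $\omega_A,\omega_B$ are smooth in $\zeta$, with uniform bounds. The expression $L=\ell_A(\omega_A)+\ell_B(\omega_B)-\log(\omega_A+\omega_B-x)$ is stationary in $\omega_A,\omega_B$. So $L$ changes by
$$\zeta\eta(m+\delta)-\zeta\operatorname{tr}[P(A)(\omega_A-A)^{-1}]+O(\zeta^2).$$
The two traces differ by $(\theta-\eta)m$. Therefore $E=-\Psi-\zeta(\theta-\eta)\delta+O(\zeta^2)$, and it remains to fix $\zeta$ small. ∎

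### 3.4 The Kac–Rice formula

Conjugate $A$ and $B$ by independent Haar matrices and keep their names, so that $H=A+B$. Fix a unit vector $e$, with weights $p$ for $A$ and $p'$ for $B$. Relative to $e$ and $e^\perp$, write
$$A=\begin{pmatrix}\alpha_A&f_A^*\\f_A&A'\end{pmatrix},\qquad s_A=|f_A|^2,\qquad H'=A'+B',\qquad\lambda=\alpha_A+\alpha_B .$$
Thus $\alpha_A$ and $s_A$ are the mean and variance of the $a_i$ under $p$.

We use three continuous cutoffs with values in $[0,1]$:

- $\chi_1$ is supported in $|\lambda-x|\le2N^{-3/4}$.
- $\chi_2$ equals $1$ within distance $\delta_1/2$ of $(\alpha_*,s_*)$ and vanishes beyond distance $\delta_1$, where $\delta_1$ is small.
- $\chi_3$ equals $1$ below $x-c_1/2$ and vanishes above $x-c_1/4$. The constant $c_1\in(0,\varepsilon]$ is fixed in the proof of Lemma 5.

Let
$$\Pi=\mathbb E\big[\chi_1(\lambda_1)\,\chi_2(\alpha_A(v),s_A(v))\,\chi_3(\lambda_2)\big],$$
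where $v$ is the top eigenvector. The integrand vanishes unless $\lambda_1$ is simple. Let also
$$\mathcal D(p,p')=\mathbb E\big[\chi_3(\lambda_1(H'))\det(\lambda-H')^\beta\ \big|\ p,\,p',\ f_B\text{ antiparallel to }f_A\big].$$

**Lemma 4.** *Let $V_r$ be the volume of the ball of radius $r$ in $e^\perp$, and let $\delta_r(s_A,s_B)=\mathbb P[|f_A+f_B|\le r\mid s_A,s_B]/V_r$. Then*
$$\Pi=\frac{\Gamma(\gamma)\pi^{n-\gamma}}{\Gamma(n)}\lim_{r\to0}\mathbb E\big[\chi_1(\lambda)\chi_2(\alpha_A,s_A)\,\mathcal D(p,p')\,\delta_r(s_A,s_B)\big].\tag{3}$$
*If $\mathcal D$ is replaced by a continuous function $D(\lambda)$, and the laws of $(\alpha_A,s_A)$ and $(\alpha_B,s_B)$ by continuous densities $m_A,m_B$, the right side equals*
$$\frac{\Gamma(\gamma)\Gamma(n-\gamma)}{\Gamma(n)}\iiint\chi_1(\lambda)\chi_2(\alpha,s)D(\lambda)\,m_A(\alpha,s)\,m_B(\lambda-\alpha,s)\,s^{1+\gamma-n}\,d\alpha\,ds\,d\lambda .\tag{4}$$

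*Proof.* Here $N$ is fixed. For given $A,B$, integrate
$$\chi_1(\lambda)\,\chi_2(\alpha_A,s_A)\,\chi_3(\lambda_1(H'))\,\det(\lambda-H')^\beta\,\mathbf 1_{|f_A+f_B|\le r}/V_r$$
over $e$ in projective space. Note that $f_A+f_B=(H-\lambda)e$. Where the integrand is nonzero we have $\lambda-\lambda_2\ge c_1/8$, so $e$ is within $O(r)$ of $v$. The integral is therefore bounded uniformly in $r$ and in the matrices.

At $v$, the differential of $e\mapsto(H-\lambda)e$ is $H'-\lambda_1$. Its real Jacobian has modulus $\det(\lambda_1-H')^\beta$. Hence the integral tends to the integrand of $\Pi$ as $r\to0$. Take expectations and use invariance to fix $e$. The constant in Eq. (3) is the volume of projective space.

When $|f_A+f_B|\le r$, a rotation of $B$ that fixes $e$ and is $O(r)$-close to the identity makes $f_B$ antiparallel to $f_A$. This changes $\chi_3\det(\lambda-H')^\beta$ by $o_r(1)$. The mass $\mathbb E[\chi_1\chi_2\delta_r]$ stays bounded, because $(\alpha_A,s_A)$ and $(\alpha_B,s_B)$ have continuous densities (Eq. (9) below). This proves Eq. (3).

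The volume element of $e^\perp$ in the variable $s=|f|^2$ is $\pi^{n-\gamma}s^{n-\gamma-1}ds/\Gamma(n-\gamma)$. With respect to it, $\delta_r(s_A,\cdot)$ has mass one and concentrates at $s_A$. This gives Eq. (4). ∎

## 4 Precise large deviation for the sum

Let $t_i,\bar t_i$ be the eigenvalues of $T_A,\bar T_A$ that correspond to $a_i$. From now on $\tilde p$ is defined as in Eq. (1), with $Q_i=Q_A(a_i)$. Fix a small $\delta\ge\delta_1$. We call $p$ *good* if $|\sum\tilde p_it_i^2-\tau_A|\le\delta$, and similarly for $p'$.

### 4.1 Asymptotic behavior of the determinant

**Lemma 5.** *Let $\lambda=x+h$ with $|h|\le2N^{-3/4}$. Suppose that $(\alpha_A,s_A)$ and $(\alpha_B,s_B)$ are within $2\delta$ of $(\alpha_*,s_*)$ and $(x-\alpha_*,s_*)$ respectively. Then $\mathcal D\le e^{2nL+o(N)}$. If $p$ and $p'$ are good, then $\mathcal D=(1+O(\delta)+o(1))D(\lambda)$, where*
$$D(\lambda)=e^{2n(L+\eta h)}\Big(\frac{1-\tau}{s_*(\theta-\eta)}\Big)^{\beta}(1-\tau)^{-\beta^2/2}.$$

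*Proof.* Split off from $e^\perp$ the common direction of $f_A$ and $f_B$:
$$A'=\begin{pmatrix}\alpha_A'&f_A'^*\\f_A'&A''\end{pmatrix},\qquad H''=A''+B''.$$
Under the conditioning we may take $(f_A',A'')$ deterministic, while $(f_B',B'')$ is rotated by a Haar matrix of size $N-2$.

Bound each factor $|\lambda-\lambda_i|$ of a determinant by $\max(|\lambda-\lambda_i|,\varepsilon/2)$. Then (F2), interlacing and Lemma 1(b) give
$$\mathbb E|\det(\lambda-H')|^{2\beta}+\mathbb E|\det(\lambda-H'')|^{2\beta}\le e^{4nL+o(N)}.\tag{5}$$
This proves the first claim.

Put $u'=u-h=\omega_A+\omega_B-\lambda$ and
$$X=u'(\omega_A-A'')^{-1}-1,\qquad Y=u'(\omega_B-B'')^{-1}-1.$$
As in Refs. [15, 16],
$$\lambda-H''=u'(1+X)^{-1}(1-XY)(1+Y)^{-1}.\tag{6}$$
By interlacing, $\operatorname{tr}X=O(N^{-3/4})$ and $\operatorname{tr}X^2=\tau_A+o(1)$, and likewise for $Y$. Moreover $\det(\lambda-H')=\Sigma\det(\lambda-H'')$, where
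$$\Sigma=\lambda-\alpha_A'-\alpha_B'-(f_A'+f_B')^*(\lambda-H'')^{-1}(f_A'+f_B').$$
Let $F_A=\omega_A-\alpha_A'-f_A'^*(\omega_A-A'')^{-1}f_A'$, which lies in $[\varepsilon,C]$. In App. A we prove that
$$\mathbb E\det(1-XY)^\beta=(1-\tau)^{-\beta^2/2}+o(1).\tag{7}$$
We also prove there that the event
$$\mathcal E=\{\lambda_1(H'')\le x-\varepsilon/2,\ \ |\Sigma-(F_A+F_B-u)|\le\delta\}$$
has probability at least $1-e^{-c_\delta N}$.

It remains to compute the deterministic factors. Let $G_A=\sum p_i/(\omega_A-a_i)$ and $e_A=(\omega_A-\alpha_A)G_A-1$. The Schur complement formula gives $1/G_A=\omega_A-\alpha_A-s_A/F_A$. Hence
$$F_A=\frac{s_AG_A}{e_A},\qquad\frac{\det(\omega_A-A'')}{\det(\omega_A-A)}=\frac{e_A}{s_A},\qquad c\le e_A\le C .$$
Together with Eq. (6), this gives
$$\det(\lambda-H')=(1+o(1))\,e^{N(L+\eta h)}\,\frac{u^2e_Ae_B}{s_As_B}\,\Sigma\,\det(1-XY).\tag{8}$$

Write $q_A=\sum p_iQ_A(a_i)=q_A^*+O(\delta)$. Partial fractions give
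$$G_A=\Delta_A^{-1}\Big(1-q_A\eta^2\sum\tilde p_i(1+t_i)^2\Big),\qquad\sum\tilde p_it_i=\frac{u(\bar\omega_A-\alpha_A)}{q_A}-1=O(\delta).$$
For good $p$, Eq. (2) then yields, up to errors $O(\delta)$,
$$e_A=\frac{\eta\,d_A}{\theta-\eta},\qquad s_AG_A=\bar u\pi_B(1+e_A),\qquad\text{where }d_A=\pi_B-\pi_A\tau_A .$$
Expanding the products shows that $\pi_Ad_A+\pi_Bd_B-d_Ad_B=\pi_A\pi_B(1-\tau)$. Therefore, again up to $O(\delta)$,
$$\frac{u^2e_Ae_B}{s_As_B}(F_A+F_B-u)=\frac{u^2\bar u}{s_*^2}\Big(\pi_Ae_A+\pi_Be_B-\frac{\theta-\eta}{\eta}e_Ae_B\Big)=\frac{1-\tau}{s_*(\theta-\eta)}.$$

In particular $\Sigma\ge c$ on $\mathcal E$ when $\delta$ is small. On $\mathcal E$ we also have $\lambda-H''\ge\varepsilon/4$. So $\lambda-H'\ge c_1$ for a constant $c_1\le\varepsilon$ that depends only on $M,\varepsilon$. With this choice of $c_1$, we have $\chi_3=1$ on $\mathcal E$.

On $\mathcal E$ the factor $\det(1-XY)$ is positive. By Eq. (5) and Cauchy–Schwarz, $\mathcal E^c$ contributes negligibly both to $\mathcal D$ and to Eq. (7). Taking the expectation of the $\beta$-th power of Eq. (8) finishes the proof. ∎

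### 4.2 Asymptotic behavior of the weights

Put
$$r_i=\bar t_i-\frac{\kappa_A}{\tau_A}t_i,\qquad\sigma_A^2=\frac1N\sum_i r_i^2=\bar\tau_A-\frac{\kappa_A^2}{\tau_A}.$$
The vectors $(1)$, $(t_i)$ and $(r_i)$ are orthogonal. Let $\rho_A$ be the density of $n^{-1/2}\sum_i\xi_ir_i$. Let $\phi_A$ be the density of $\sqrt n\,(\sum\tilde p_it_i,\sum\tilde p_ir_i)$ when $\tilde p$ is Dirichlet. We write $\mathcal N_w$ for the centered Gaussian density with variance, or covariance, $w$.

The $t_i$ are bounded, but $r_1$ can be of order $N$, so $\rho_A$ need not be close to a Gaussian. The next lemma is proved in App. B.

**Lemma 6.** *We have $\tau_A\ge c$ and $c\le\sigma_A\le C\sqrt N$. The densities $\rho_A,\phi_A$ exist, are continuous and are bounded by $C$. Moreover:*

*(a) For bounded $Y,Z$ and $Z'=Z+o(1)$,*
$$\phi_A(Y,Z)=\mathcal N_{\tau_A}(Y)\rho_A(Z')+o(1/\sigma_A).$$
*Also $\rho_A(Z)\le C(1+Z^2)/\sigma_A$ for all $Z$, and $\rho_A(Z)\ge c/\sigma_A$ for $|Z|\le1$.*

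*(b) For $|Y|\le c\sqrt n$,*
$$\phi_A(Y,Z)\le\frac{C(1+Y^2+Z^2)}{\sigma_A}\exp\Big(-\frac{Y^2}{2\tau_A}+\frac{C|Y|^3}{\sqrt n}\Big).$$

*(c) The part of $\phi_A$ that comes from weights that are not good is at most $e^{-c\delta^2N}$ almost everywhere.*

### 4.3 Expression for the tail probability

Let $(W_A,W_B)$ be a centered Gaussian vector with variances $\kappa_A^2/\tau_A$ and $\kappa_B^2/\tau_B$ and covariance $-1$. It exists because $\tau<1$. Define
$$J=\mathbb E[\rho_A(W_A)\rho_B(W_B)].$$
By Lemma 6(a), $J$ is of order $1/(\sigma_A\sigma_B)$. In particular $c/N\le J\le C$.

**Theorem 1.** *Let $\beta\in\{1,2\}$ and fix $M,\varepsilon>0$. Uniformly over admissible triples,*
$$\boxed{\ \mathbb P[\lambda_1(A+UBU^*)>x]=(1+o(1))\,\mathcal P,\qquad\mathcal P=\frac{\Gamma(\gamma)\,(1-\tau)^{1/2-\gamma}\,J}{(n\,\theta\eta\,\Delta_A\Delta_B)^{\gamma}}\;e^{-n\Psi(x)}.\ }$$
*Conditionally on $\lambda_1>x$, the overshoot $n(\theta-\eta)(\lambda_1-x)$ converges in law to a standard exponential variable. Under the same conditioning, the top eigenvector $v$ satisfies $v^*P(A)v-\int P\,d\nu_A\to0$ in probability for every polynomial $P$.*

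*Proof.* **The densities.** For $\alpha=\alpha_A$ and $s=s_A$ we have
$$q_A=s+(\omega_A-\alpha)(\bar\omega_A-\alpha),$$
$$y_A:=\sum\tilde p_it_i=\frac{u(\bar\omega_A-\alpha)}{q_A}-1,\qquad z_A:=\sum\tilde p_i\bar t_i=\frac{\bar u(\omega_A-\alpha)}{q_A}-1 .$$
The Jacobian of $(\alpha,s)\mapsto(y_A,z_A)$ has modulus $u\bar u\Delta_A/q_A^3$. By Eq. (1), the density of $(\alpha_A,s_A)$ is
$$m_A(\alpha,s)=e^{-n(\ell_A(\omega_A)+\ell_A(\bar\omega_A))}\,q_A^{n-3}\,u\bar u\Delta_A\;n\,\phi_A\Big(\sqrt n\,y_A,\ \sqrt n\big(z_A-\tfrac{\kappa_A}{\tau_A}y_A\big)\Big).\tag{9}$$

**The exponent.** First take $h=0$, so that the quantities for $B$ are evaluated at $(x-\alpha,s)$. The two numbers $\omega_A-\alpha_A$ and $\omega_B-\alpha_B$ add up to $u$, and their barred versions add up to $\bar u$. Substituting this gives the exact identities
$$\frac{q_Aq_B}{s}=\frac{u\bar u}{1-y_Ay_B},\qquad z_A=\frac{q_B}{q_A}\,y_B,\qquad z_B=\frac{q_A}{q_B}\,y_A .\tag{10}$$
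At $(\alpha_*,s_*)$ we have $y_A=y_B=0$ and $q_B/q_A=\kappa_A$. Hence $(y_A,y_B)$ are uniformly smooth coordinates on the support of $\chi_2$, if $\delta_1$ is small. At the center,
$$d\alpha\,ds=\frac{\kappa_Aq_A^3}{u\bar u\Delta_A}\,dy_A\,dy_B.$$

We keep these coordinates when $h\ne0$. The quantities for $A$ do not change. The arguments of $\phi_B$ move by $O(\sqrt n\,h)=o(1)$. By Eq. (2), $\log q_B$ moves by $-(\theta+\eta)h+O(|h||y|+h^2)$.

**The integral.** Substitute $y=Y/\sqrt n$. Up to $o(1)$, for bounded $Y$, the second arguments of $\phi_A$ and $\phi_B$ are
$$W_A=\kappa_A(Y_B-Y_A/\tau_A),\qquad W_B=\kappa_B(Y_A-Y_B/\tau_B).$$
At the center, the smooth factors of the integrand multiply to $s_*^{1+\gamma}u\bar u\Delta_B\kappa_A/q_B^3=s_*^\gamma(\theta-\eta)$.

By Lemma 6(b), the remaining factors, multiplied by $\sigma_A\sigma_B$, are bounded by a polynomial in $Y$ times
$$\exp\Big(Y_AY_B-\frac{Y_A^2}{2\tau_A}-\frac{Y_B^2}{2\tau_B}+C\delta_1|Y|^2+|Y|\Big).$$
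This is integrable for small $\delta_1$, because $\tau\le1-c$.

The function $\mathcal N_{\tau_A}(Y_A)\mathcal N_{\tau_B}(Y_B)e^{Y_AY_B}$ is $(1-\tau)^{-1/2}$ times a Gaussian density. Under that density, $(W_A,W_B)$ has the law used in the definition of $J$. Lemma 6(a) and dominated convergence give, uniformly in $h$,
$$\iint\chi_2\,m_Am_B\,s^{1+\gamma-n}\,d\alpha\,ds=(1+o(1))\,\frac{n\,s_*^\gamma(\theta-\eta)\,J}{\sqrt{1-\tau}}\;e^{-n(L+\bar L)-n(\theta+\eta)h}.$$

Now insert Lemma 5 into Eq. (3). By Lemma 6(c) and Eq. (10), weights that are not good contribute at most
$$\exp\big(-n\Psi-c\delta^2N+C\delta_1^2N+o(N)\big).$$
This is $o(\mathcal P)$ if $\delta_1$ is a small multiple of $\delta$. We also have $\Gamma(n-\gamma)/\Gamma(n)\sim n^{-\gamma}$ and $s_*(\theta-\eta)^2=\theta\eta\Delta_A\Delta_B$. For $\beta=1,2$, the total power of $1-\tau$ is $\beta-\beta^2/2-1/2=1/2-\gamma$. So Eq. (4) gives
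$$\Pi=(1+O(\delta)+o(1))\,\mathcal P\int\chi_1(x+h)\,n(\theta-\eta)e^{-n(\theta-\eta)h}\,dh+o(\mathcal P).$$

**Removing the cutoffs.** Apply Lemmas 2 and 3 at the level $x-2N^{-3/4}$. This shift changes $\Psi,\alpha_*,s_*$ by $o(1)$. The lemmas show that removing $\chi_2$ and $\chi_3$ changes $\Pi$ by $o(\mathcal P)$. Let $\chi_1$ approximate an indicator from above and from below, and then let $\delta\to0$. For fixed $t\ge0$ we get
$$\mathbb P\Big[x+\frac{t}{n(\theta-\eta)}<\lambda_1\le x+N^{-3/4}\Big]=(e^{-t}+o(1))\,\mathcal P .\tag{11}$$

Finally, use Eq. (11) with $\varepsilon/2$ in place of $\varepsilon$, at the levels $x+jN^{-3/4}\le x+\varepsilon/2$ for $j\ge1$. Since $\Psi'\ge c$ there, the $j$-th window has probability at most $C\exp(-n\Psi(x)-cjN^{1/4})$. By Lemma 2, $\mathbb P[\lambda_1\ge x+\varepsilon/2]\le e^{-n\Psi(x)-cN}$. These contributions add up to $o(\mathcal P)$. This proves the formula and the law of the overshoot. The statement on $v$ follows from Lemma 3. ∎

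### 4.4 The three regimes

Along a sequence of admissible triples, we call $A$

- *extended* if $\max_i\bar t_i^2=o(N\bar\tau_A)$;
- *condensed* if $\bar\tau_A\to\infty$ and $\bar t_1^2\sim N\bar\tau_A$.

**Corollary 2.** *Suppose that $j\in\{0,1,2\}$ of the matrices $A,B$ are condensed and the others are extended. Then*
$$\mathbb P[\lambda_1>x]\sim\mathfrak s^{\,j}\,\frac{\Gamma(\gamma)\,(1-\tau)^{1/2-\gamma}}{2\pi\,(n\theta\eta\Delta_A\Delta_B)^\gamma\sqrt{\bar\tau-1}}\;e^{-n\Psi(x)},$$
*where $\mathfrak s=\sqrt{2/e}$ for $\beta=1$ and $\mathfrak s=\sqrt{2\pi}/e$ for $\beta=2$.*

*Proof.* If $A$ is extended, Lemma 7 of App. B gives $\rho_A=\mathcal N_{\sigma_A^2}+o(1/\sigma_A)$.

If $A$ is condensed, we use Eq. (15) of App. B. There $\sigma_f=o(\sigma_A)$, and $T/\sigma_A$ converges in law to $(\xi_1-\gamma)/\sqrt\gamma$. By Lemma 8, the densities converge uniformly near zero. Hence, on compact sets,
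$$\sigma_A\rho_A\to\frac{\gamma^{\gamma-1/2}e^{-\gamma}}{\Gamma(\gamma)}=\frac{\mathfrak s}{\sqrt{2\pi}},\qquad\text{that is,}\qquad\rho_A\sim\mathfrak s\,\mathcal N_{\sigma_A^2}.$$

By dominated convergence, $J\sim\mathfrak s^j\,\mathbb E[\mathcal N_{\sigma_A^2}(W_A)\mathcal N_{\sigma_B^2}(W_B)]$. This expectation is the density at zero of a Gaussian vector with variances $\bar\tau_A,\bar\tau_B$ and covariance $-1$. It equals $1/(2\pi\sqrt{\bar\tau-1})$. ∎

*Example (fixed diagonal matrices):* Suppose that $\mu_A\to\mu_A^\infty$, $a_1\to w$ and $\theta\to\theta_\infty$. Let $g\le\infty$ be the Stieltjes transform of $\mu_A^\infty$ at $w$.

If $\theta_\infty<g$, then $\bar\omega_A-a_1$ is bounded below, and $A$ is extended.

If $\theta_\infty>g$, assume also that $N^{-1}\sum_{i\ge2}(a_1-a_i)^{-1}\to g$. This holds for a simple isolated top outlier, and for the quantiles of a density with a square-root edge. The equation $g_A(\bar\omega_A)=\theta$ then forces $\bar t_1$ to be of order $N$. Fatou's lemma gives $\max_{i\ge2}\bar t_i=o(N)$, and so $\sum_{i\ge2}\bar t_i^2=o(N^2)$. Thus $A$ is condensed.

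For such quantiles, the interiors of the three regimes of Ref. [10] are therefore the cases $j=0,1,2$. At the critical points, Theorem 1 still applies.

*Remark (Tracy–Widom tails):* As a check, let $x\downarrow c_+$ formally in Corollary 2 with $j=0$. This limit is outside our hypotheses. At a regular edge $\bar\tau-1\sim1-\tau$ and $\theta\eta\Delta_A\Delta_B(1-\tau)\sim6\Psi$. With $n\Psi=\frac{2\beta}3s^{3/2}$, the formula becomes $e^{-2s^{3/2}/3}/(4\sqrt\pi s^{3/4})$ for $\beta=1$ and $e^{-4s^{3/2}/3}/(16\pi s^{3/2})$ for $\beta=2$. These are the Tracy–Widom right tails, constants included.

### 4.5 Invariant ensembles with a wall

Now let $A,B,U$ be independent and random. We assume the following for $A$, and likewise for $B$:

- $\mu_A$ converges, superexponentially at speed $N$, to a compactly supported measure $\mu_A^\infty$ without atoms. Its right edge is $a_+$.
- $\|A\|$ is exponentially tight at speed $N$.
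- $a_1$ satisfies a large deviation principle at speed $N$ with a good rate function $I_A$. This function is finite exactly on $[a_+,w_A]\cap\mathbb R$, where $a_+\le w_A\le\infty$ is the wall. It is continuous there, with a positive derivative to the right of $a_+$.

Let $k_A^\infty(u)=\inf\{z>a_+:\int(z-a)^{-1}d\mu_A^\infty(a)\le1/u\}$, and put
$$k_{a,b}(u)=\max(k_A^\infty(u),a)+\max(k_B^\infty(u),b)-u,\qquad c(a,b)=\inf_u k_{a,b}(u).$$

**Corollary 3.** *Under these assumptions, fix $x$ with $c(a_+,b_+)<x<w_A+w_B$. For $M$ large enough and $\varepsilon$ small enough,*
$$\mathbb P[\lambda_1>x]\sim\mathbb E\big[\mathcal P\,\mathbf 1_{(A,B,x)\text{ admissible}}\big].$$

*Proof.* When the norms are bounded, the spectra converge and $(a_1,b_1)\to(a,b)$, we have $k\to k_{a,b}$ and $c_+\to c(a,b)$. If $c(a,b)<x<a+b$, Lemma 1(c) shows that $\Psi(x)$ tends to
$$\Psi_{a,b}(x)=\int_0^\infty\big(x-k_{a,b}(1/t)\big)_+\,dt.$$
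Since there are no atoms, $k_{a,b}(u)=a+b-u+o(u)$ as $u\to0$, uniformly in $a\ge a_+$ and $b\ge b_+$. So $a+b-c(a,b)$ is bounded below, and $\Psi_{a,b}(a+b-\varepsilon)\to\infty$ uniformly as $\varepsilon\to0$.

Let $R$ be the minimum of $I_A(a)+I_B(b)+\gamma\Psi_{a,b}(x)$. It is finite because $x<w_A+w_B$.

Suppose that $c(a,b)\ge x$ and that $I_A(a)+I_B(b)<\infty$. Then, say, $a>a_+$. Lowering $a$ by $\zeta$ lowers $I_A$ by an amount of order $\zeta$. On the other hand,
$$\Psi_{a-\zeta,b}(x)\le\zeta\,\big|\{t:k_{a,b}(1/t)<x+\zeta\}\big|=o(\zeta).$$
Indeed, $k_{a,b}$ is strictly convex wherever its slope exceeds $-1$, so it has a unique minimizer. Hence $I_A(a)+I_B(b)>R$. It follows that every minimizer satisfies $c(a,b)<x<a+b$. Since the rate functions are good, it also follows that
$$\inf\{I_A(a)+I_B(b):c(a,b)\ge x-2\varepsilon\}>R\quad\text{for small }\varepsilon.$$

Restricting $(a_1,b_1)$ to a neighborhood of a minimizer, Theorem 1 gives $\mathbb P[\lambda_1>x]\ge e^{-NR-o(N)}$. The failure of (H1), of (H2), or of $c_+\le x-\varepsilon$ has exponentially smaller probability. If $a_1+b_1<x+\varepsilon$, apply Theorem 1 at the level $a_1+b_1-\varepsilon$. This bounds the conditional probability by $e^{-N(R+1)}$, outside a negligible event. On admissible triples, Theorem 1 holds uniformly. ∎

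## 5 Precise large deviation for the product

Let $A\ge\varepsilon$ and $B\ge0$ be deterministic and satisfy (H1) and (H2). For $t>0$ let $z_A(t)>a_1$ solve $\operatorname{tr}A(z-A)^{-1}=t$, and put
$$k_\times(t)=\frac{t}{1+t}\,z_A(t)z_B(t),\qquad c_\times=\inf_{t>0}k_\times(t).$$

**Theorem 4.** *Under these assumptions, let $c_\times+\varepsilon\le x\le a_1b_1-\varepsilon$. The equation $k_\times=x$ has exactly two solutions $t<\bar t$. Write $z_A=z_A(t)$ and $\bar z_A=z_A(\bar t)$. Put*
$$T_A=\frac{A(z_A-A)^{-1}-t}{t},\qquad T_B=\frac{B(z_B-B)^{-1}-t}{1+t},$$
*and define $\bar T_A,\bar T_B$ in the same way from $\bar t$. Compute $\tau$ and $J$ from these four matrices as before, with $\kappa_A=\operatorname{tr}T_A\bar T_A$. Then, uniformly,*
$$\mathbb P\big[\lambda_1(A^{1/2}UBU^*A^{1/2})>x\big]\sim\frac{\Gamma(\gamma)\,(1-\tau)^{1/2-\gamma}\,J\,x^\gamma}{\big(n\,t\bar t\,(z_A-\bar z_A)(z_B-\bar z_B)\big)^\gamma}\exp\Big(-n\int_t^{\bar t}\log\frac{x}{k_\times(t')}\,dt'\Big).$$

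*Proof.* By congruence, the event is $\lambda_1(\hat A+UBU^*)>0$, where $\hat A=-xA^{-1}$. We apply Theorem 1 to $(\hat A,B,0)$.

If $k_\times(t)=x$, direct substitution shows that $u=z_B/(1+t)$ satisfies $k_{\hat A}(u)=-x/z_A$, $k_B(u)=z_B$ and $k(u)=0$. Conversely, a zero $u$ of $k$ determines $z_B=k_B(u)$, and hence $t>0$ with $u=z_B/(1+t)$. Then $k_{\hat A}(u)=u-z_B$ is negative, so it equals $-x/z_A$ for some $z_A>a_1$. The equation $g_{\hat A}=1/u$ says that $z_A=z_A(t)$. The two sets of solutions therefore correspond.

We check admissibility, with new constants. (H1) is clear. (H2) follows by multiplying $P(-x/a)$ by $a^2$. Next, $b_1-x/a_1\ge\varepsilon/M$. Finally, $k_\times$ takes some value $x_0\le x-\varepsilon/2$. By the previous paragraph, the pair $(-x_0A^{-1},B)$ has $c_+\le0$. Since $\hat A\le-x_0A^{-1}-\varepsilon/(2M)$, the pair $(\hat A,B)$ has $c_+\le-\varepsilon/(2M)$.

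Substituting these values gives the stated $T_A,T_B$, together with
$$\theta\eta\Delta_A\Delta_B=\frac{t\bar t\,(z_A-\bar z_A)(z_B-\bar z_B)}{x}.$$
Up to a term common to both branches,
$$L=\operatorname{tr}\log(1-A/z_A)+\operatorname{tr}\log(1-B/z_B)+\log(1+t).$$
The differential of this expression in $t$ is $t\,d\log k_\times$. Integrating by parts between $t$ and $\bar t$ gives the exponent. ∎

## 6 Conclusion

For bounded spectra that do not concentrate on two points, and levels away from the ends of their range, we have obtained the right tail up to a factor $1+o(1)$ for:

1. the top eigenvalue of the sum of two randomly rotated matrices;
2. the top eigenvalue of the product of two positive matrices, one of them bounded below.

For random spectra, Corollary 3 reduces the tail of the sum to an average over the two spectra, which we have not evaluated in closed form. The sum of rectangular matrices and the range $x-c_+\to0$ are left open.

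## Appendix A. Two Haar averages

We use the notation of Lemma 5. The matrices have size $m=N-2$. The matrix $X$ is deterministic, and $Y=UY_0U^*$ with $Y_0$ deterministic and $U$ Haar.

### A.1 The determinant

Let $\mu$ be the probability measure on complex $\beta\times\beta$ matrices $W$ with density proportional to $\det(1+WW^*)^{-m-2\beta}$. Let $s_\nu$ denote Schur functions and $\nu^t$ the transposed partition. Eq. (3.30) of the arXiv version of Ref. [17] states that
$$\int s_\nu(W)\overline{s_{\nu'}(W)}\,d\mu(W)=\delta_{\nu\nu'}\,\frac{s_\nu(1_\beta)}{s_{\nu^t}(1_m)}\qquad(\nu_1,\nu'_1\le m).$$
For the unitary group, $\mathbb Es_\nu(XY)=s_\nu(X)s_\nu(Y_0)/s_\nu(1_m)$. For $\beta=1$ we need this only for elementary symmetric functions. In that case it also holds for the orthogonal group, by the Cauchy–Binet formula.

Let $x_i,y_i$ be the eigenvalues of $X,Y$. Expanding both sides by the dual Cauchy identity gives
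$$\mathbb E\det(1-XY)^\beta=\int\prod_i\det(1+x_iW)\prod_i\det(1-y_iW^*)\,d\mu(W).$$

Multiply $X$ and divide $Y$ by the same constant, so that $\operatorname{tr}X^2=\operatorname{tr}Y^2=\varrho=\sqrt\tau+o(1)$. Fix $\varrho'<1$ with $\varrho'\ge\varrho+c$. By concavity of $\log\det$,
$$\prod_i|\det(1+x_iW)|^2\le\det\big(1+(\operatorname{tr}X)(W+W^*)+\varrho WW^*\big)^m\le2\det(1+\varrho'WW^*)^m .$$
The last step uses $(\operatorname{tr}X)(W+W^*)\le cWW^*+(\operatorname{tr}X)^2/c$ and $m(\operatorname{tr}X)^2\to0$. The same bound holds for $Y$.

The normalizing constant of $\mu$ is polynomial in $m$, so the region $\|W\|>1$ contributes an exponentially small amount. On the rest, put $W=G/\sqrt m$. The integrand, including the density, is dominated by $Ce^{-c\operatorname{Tr}GG^*}$. For fixed $G$,
$$\prod_i\det(1+x_iG/\sqrt m)=\exp\big(-\tfrac12\varrho\operatorname{Tr}G^2+o(1)\big).$$
So the integral is $\mathbb E\exp(-\varrho\operatorname{Re}\operatorname{Tr}G^2)+o(1)$, where $G$ has density proportional to $e^{-\operatorname{Tr}GG^*}$. Splitting $G$ into its Hermitian and anti-Hermitian parts gives $((1+\varrho)(1-\varrho))^{-\beta^2/2}$. This is Eq. (7).

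### A.2 The Schur complement

Let $a,b$ be bounded deterministic vectors. Set $w_0=a$, $w_1=Yw_0$, $w_2=Xw_1$, and so on. We claim that, in probability and for fixed $j$,
$$b^*w_j\to0\ \ (j\ge1),\qquad(Ub)^*w_j\to0\ \ (j\ge0),\qquad|w_{2j}|^2-\tau^j|a|^2\to0 .\tag{12}$$

We reveal $U$ progressively, starting with $Ub$. At each stage $U$ is known on a subspace $V$ of bounded dimension. Conditionally, it is a Haar isometry from $V^\perp$ to $(UV)^\perp$. If $e$ is a uniform unit vector in a subspace of bounded codimension, then $e^*De-\operatorname{tr}D\to0$ and $b'^*De\to0$, for any bounded matrix $D$ and bounded vector $b'$ fixed beforehand.

Suppose that $w_{2j}$ is asymptotically orthogonal to $UV$, as is true for $j=0$. Reveal $U^*w_{2j}$. Up to $o(1)$, it is $|w_{2j}|$ times a uniform unit vector. Since $\operatorname{tr}Y_0\to0$, the vector $Y_0U^*w_{2j}$ is asymptotically orthogonal to the enlarged $V$. Its squared norm is $\tau_B|w_{2j}|^2+o(1)$.

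Its image $w_{2j+1}$ is therefore, up to $o(1)$, a multiple of a new uniform vector. Since $\operatorname{tr}X\to0$, the vector $w_{2j+2}$ is asymptotically orthogonal to the enlarged $UV$. Its squared norm is $\tau|w_{2j}|^2+o(1)$. Both $w_{2j+1}$ and $w_{2j+2}$ are asymptotically orthogonal to $b$ and to $Ub$. This proves Eq. (12) by induction. Conjugating by $U$ gives the same statement with the roles of $X$ and $Y$ exchanged.

By Lemmas 1(d) and 2, we have $\lambda_1(H'')\le x-\varepsilon/2$ outside an event of probability $e^{-cN}$. When this holds, $(1-XY)^{-1}$ is bounded by Eq. (6), and
$$u'(\lambda-H'')^{-1}=(1+Y)\Big(\sum_{i<j}(XY)^i+(1-XY)^{-1}(XY)^j\Big)(1+X).$$
Apply this to $f_A'$ and $f_B'$. By Eq. (12) the remainder is $O(\tau^{j/2})+o(1)$ in probability. The other terms are alternating words in $X,Y$, each occurring once.

Between $f_A'$ and itself, only the words $1$ and $X$ survive in the limit. Between $f_B'$ and itself, only $1$ and $Y$ survive. All cross terms vanish. Letting $j\to\infty$ gives $\Sigma-(F_A+F_B-u)\to0$ in probability.

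Finally, in the definition of $\Sigma$ replace the function $1/(\lambda-\cdot)$ by $1/\max(\lambda-\cdot,\varepsilon/4)$. This changes nothing when $\lambda_1(H'')\le x-\varepsilon/2$. It makes $\Sigma$ a $C$-Lipschitz function of $U$. So (F1) gives $\mathbb P[\mathcal E^c]\le e^{-c_\delta N}$.

## Appendix B. A local limit theorem for the weights

### B.1 Sums of Gamma variables

**Lemma 7.** *Let $w_i\in\mathbb R^d$, $d\le3$, satisfy $\gamma\sum w_iw_i^{\mathsf T}=\mathrm{Id}$ and $m=\max|w_i|\to0$. Then the density of $\sum(\xi_i-\gamma)w_i$ is continuous. At $s$, it differs from the standard Gaussian density by $o(1)/(1+|s|^2)$, uniformly in $s$.*

*Proof.* By concavity of the logarithm, the characteristic function has modulus
$$\prod_i\big(1+\langle k,w_i\rangle^2\big)^{-\gamma/2}\le(1+m^2|k|^2)^{-1/(2m^2)} .$$
Its logarithm has gradient $O(|k|)$ and Hessian $O(1)$. Together with these derivatives, the logarithm converges pointwise to $-|k|^2/2$. So the characteristic function and its first two derivatives converge in $L^1$, and Fourier inversion concludes. ∎

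**Lemma 8.** *Let $c_i\ge0$ with $\sum c_i^2=1$. On a fixed neighborhood of zero, the density of $\sum c_i(\xi_i-\gamma)$ is Lipschitz and is bounded above and below by positive constants. All constants are absolute.*

*Proof.* Let $\psi(w)=\log(1+w)-w$. On the rays $w=re^{\pm2\pi i/3}$,
$$\partial_r\operatorname{Re}\psi=\frac{r(1+r)}{2|1+w|^2}\ge\frac{r}{2(1+r)},\qquad\text{so}\qquad\operatorname{Re}\psi\ge\frac{r^2}{4(1+r)}.$$
The Laplace transform $\prod(1+c_i\zeta)^{-\gamma}$ of $\sum c_i\xi_i$ is analytic off the negative axis and decays in sectors. For $|s|\le\gamma/8$ the point $s+\gamma\sum c_i$ is positive, so the inversion contour can be moved to these rays. The density at $s$ is then
$$\frac1{2\pi i}\int\exp\Big(\zeta s-\gamma\sum_i\psi(c_i\zeta)\Big)d\zeta .$$
The integrand has modulus at most $\exp\big(\gamma|\zeta|/8-\gamma|\zeta|^2/(4+4|\zeta|)\big)$. This gives the upper bound and the Lipschitz bound.

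It remains to bound the density at zero from below. If $\max c_i$ is small, Lemma 7 does so. Otherwise, say $c_1\ge c$. The sum $T'$ of the other terms is centered, has variance at most one, and has bounded kurtosis. Hence $\mathbb P[-C\le T'\le0]\ge c$. Conditioning on $T'$ and using the density of $\xi_1$ gives the bound. ∎

Let $T$ be a combination of the $\xi_i-\gamma$ with nonnegative coefficients and standard deviation $\sigma_T$. Lemma 8 implies that, for every $v>0$,
$$\mathbb E\,\frac1{1+T^2/v^2}\le\frac{Cv}{v+\sigma_T},\qquad\mathbb P[|T|\le v]\ge\frac{cv}{v+\sigma_T}.\tag{13}$$

### B.2 Proof of Lemma 6

We drop the index $A$ from $\sigma,\rho,\phi$.

**Nondegeneracy.** A linear combination of $1,t_i,\bar t_i$ has the form $P(a_i)/Q_A(a_i)$ with $\deg P\le2$. The linear map from the coefficients to $P$ is bounded and has determinant $\pm u\bar u\Delta_A$. Also $Q_A(a_i)\le C$. So (H2) gives $\tau_A\ge c$, and then $\sigma\ge c$.

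Since $r_i\ge-C$ and $\sum r_i=0$, we have $\sum|r_i|\le CN$. Hence $\sigma\le C\sqrt N$, and at most $CN/\Lambda$ indices have $r_i>\Lambda$.

Put $w_i=(1,t_i,r_i)$ and $I=\{i:r_i\le\Lambda\}$, where $\Lambda$ is a large constant. Removing the other indices changes $\operatorname{tr}P(A)^2$ by $O(1/\Lambda)$. So (H2) gives $N^{-1}\sum_Iw_iw_i^{\mathsf T}\ge c$.

Let $S=(S_0,S_1,S_2)=n^{-1/2}\sum(\xi_i-\gamma)w_i$. By Lemma 7, the part of $S$ indexed by $I$ has a bounded continuous density. The same is then true of the density $f$ of $S$, and of $\rho$. Since $\xi/\sum\xi_j$ is independent of $S_0$,
$$\phi(Y,Z)=\frac{f(0,Y,Z)}{f_{S_0}(0)},\qquad f_{S_0}(0)\to(2\pi)^{-1/2}.$$

**Upper bounds.** Let $f^d$ be the density of $S$ when each $w_i$ is replaced by $d_iw_i$, with $d_i\in[1/2,2]$. The part indexed by $I$ has density at most $C/(1+|s|^2)$. In the other part, the last coordinate has positive coefficients. Eq. (13) with $v=1$ gives
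$$f^d(s)\le C\min\Big(1,\ \frac{1+s_2^2}{\sigma}\Big).\tag{14}$$
The same argument in dimension one gives the upper bound on $\rho$.

Tilt $\xi_i$ by $e^{\zeta t_i\xi_i}$, where $\zeta$ is small. With $d_i=1/(1-\zeta t_i)$, this gives
$$f(s)=\prod_i(1-\zeta t_i)^{-\gamma}\,e^{-\zeta\sqrt n\,s_1}f^d(s-s'),\qquad|s'|\le C\sqrt n\,|\zeta| .$$
The bound on the shift $s'$ uses $\sum|w_i|\le CN$. The product equals $\exp(n\zeta^2\tau_A/2+O(n|\zeta|^3))$. Taking $\zeta=Y/(\tau_A\sqrt n)$ proves (b).

For (c), note that weights that are not good, together with $|S_0|\le1$, force $|\sum\xi_i(t_i^2-\tau_A)|\ge n\delta/2$. Tilt $\xi_i$ by $\exp(\pm\zeta(t_i^2-\tau_A)\xi_i)$, with $\zeta$ a small multiple of $\delta$. Eq. (14) then bounds the density of $S$ on this event by $Ce^{-c\delta^2N}$. Integrating over $|S_0|\le1$ and using independence gives (c).

**The limit.** Call $i$ *near* if $r_i>N^{1/3}$, and *far* otherwise. There are $O(N^{2/3})$ near indices. By Bernstein's inequality, their contribution to $(S_0,S_1)$ exceeds $N^{-1/12}$ with probability at most $e^{-cN^{1/6}}$. Let $T$ be their contribution to $S_2$.

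The far part has covariance
$$\begin{pmatrix}V&b\\b^{\mathsf T}&\sigma_f^2\end{pmatrix}\ge c,\qquad V=\operatorname{diag}(1,\tau_A)+o(1),\qquad\sigma_f^2+\sigma_T^2=\sigma^2 .$$
By orthogonality, $b=-N^{-1}\sum_{\rm near}r_i(1,t_i)$. Hence $|b|\le C\min(1,\sigma^2N^{-1/3})$. The conditional variance $\tilde\sigma^2=\sigma_f^2-b^{\mathsf T}V^{-1}b$ is comparable to $\sigma_f^2$.

After normalization, Lemma 7 applies to the far part. Its density differs from the Gaussian one by $o(1)\,\sigma_f^{-1}(1+s_2^2/\sigma_f^2)^{-1}$. A shift of size $N^{-1/12}$ in the first two coordinates causes an error of the same form. By Eq. (13) with $v=\sigma_f$, such errors average to $o(1/\sigma)$. So, for bounded $s=(\hat s,Z)$,
$$\begin{aligned}f(s)&=\mathcal N_V(\hat s)\,\mathbb E\,\mathcal N_{\tilde\sigma^2}\big(Z-b^{\mathsf T}V^{-1}\hat s-T\big)+o(1/\sigma),\\ \rho(Z')&=\mathbb E\,\mathcal N_{\sigma_f^2}(Z'-T)+o(1/\sigma).\end{aligned}\tag{15}$$

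The two expectations differ by $o(1/\sigma)$. To see this, pass to a subsequence on which one of the following holds.

1. $\sigma$ is bounded. Then $b\to0$.
2. $\sigma_f\to\infty$. Then $\tilde\sigma/\sigma_f\to1$, and the shift is $o(\sigma_f)$.
3. $\sigma_f$ is bounded and $\sigma\to\infty$. Then $\sigma_T\sim\sigma$.

In the first two cases, the Gaussian kernels differ by $o(1)\,\sigma_f^{-1}(1+T^2/\sigma_f^2)^{-1}$, and Eq. (13) applies. In the third case, Lemma 8 shows that both expectations equal the density of $T$ at zero, up to $o(1/\sigma)$. This proves the limit in (a).

Finally, for $|Z|\le1$, Eqs. (15) and (13) give
$$\rho(Z)\ge c\,\sigma_f^{-1}\,\mathbb P[|T|\le\sigma_f]-o(1/\sigma)\ge c/\sigma .\qquad∎$$
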